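# Infinite exponential sums with prescribed nodes and prescribed Hankel singular values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the nodes of an exponential sum reveal about the singular values of its Hankel matrix, which govern its sparse approximation. For any sequence of distinct nodes that accumulates at the unit circle, we construct nonzero summable weights that produce an arbitrary decreasing null sequence of singular values. More generally, we consider compact Hankel matrices of infinite rank with a prescribed kernel $\Theta H^2$, where $\Theta$ is inner. All sequences of singular values occur if and only if $\Theta$ is a Blaschke product. A singular factor of $\Theta$ forces $\sum n^{-2}\log\sigma_n>-\infty$, and this condition cannot be improved. The proofs use balanced realizations, the mapping degree and the AAK theorem.

## 1 Introduction

Many signals in system theory are superpositions of damped exponentials,
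$$f_k=\sum_{j=1}^N a_jz_j^k,\qquad k\in\mathbb N_0,\tag{1.1}$$
with weights $a_j\neq0$ and nodes $|z_j|<1$. Plonka and Pototskaia [14] compress such a signal in two steps. They first recover the nodes and weights by Prony's method. Then they compute the singular values $\sigma_0\ge\sigma_1\ge\dots$ of the Hankel matrix $\Gamma_f=(f_{j+k})_{j,k\ge0}$. By the theorem of Adamjan, Arov and Krein (AAK) [1], $\sigma_K$ is the distance from $\Gamma_f$ to the Hankel matrices of rank at most $K$.

In [14] the nodes describe the kernel of $\Gamma_f$. The singular values are the con-eigenvalues of a product $A_NZ_N$, where $A_N$ contains the weights and $Z_N$ depends only on the nodes. We study how far these two pieces of information constrain each other when $N=\infty$. For given nodes, which singular values can be produced by the weights? Conversely, for given singular values, which kernels are possible?

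Without a condition on the nodes, prescribing the singular values is the problem of Khrushchev and Peller. It was solved in work of Treil, Vasyunin and Ober [16, 12, 15], and the self-adjoint version was solved in [11]. There one can also prescribe whether the kernel is trivial or infinite-dimensional. Gérard and Grellier [6, 7] parametrize compact Hankel matrices by two interlacing spectra and additional angle data. In the generic case they express the kernel through these data [6, Theorem 4], but the formula does not tell which kernels occur for given singular values. See [8] for non-compact extensions, and [2] for decay estimates in terms of finitely many poles. To our knowledge, the kernel itself has not been prescribed together with the singular values of an operator of infinite rank.

**Contribution of our paper.** We show that infinitely many nodes accumulating at the circle impose no restriction on the singular values, even when multiplicities are prescribed. A singular inner factor in the kernel does impose a restriction, of Denjoy–Carleman type, and we find the sharp threshold. This determines all kernels that are compatible with every sequence of singular values. It also determines all kernels that are compatible with a given sequence beyond the threshold, for example an exponentially decaying one.

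Several ingredients have precedents. Balanced realizations were brought to this subject by Ober [12]. Adding almost orthogonal terms with nodes near the circle goes back to Treil and Vasyunin [16], and degree arguments are classical for inverse eigenvalue problems [5]. The estimate in Section 4.4 is modelled on the Wiener-type criterion for thin sets in a half-plane [10].

Section 2 collects the classical facts that we use. The results are stated in Section 3 and the two main theorems are proved in Section 4. Section 5 contains the examples that establish sharpness.

## 2 Preliminaries

We write $\mathbb D$ for the open unit disc, $\mathbb T$ for its boundary and $\Pi$ for the open right half-plane. A sequence $x\in\ell^2(\mathbb N_0)$ is identified with the function $\sum x_kz^k\in H^2$. Multiplication by $g\in H^\infty$ is denoted by $T_g$. The facts on Hankel matrices below can be found in [13].

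**Kernels of Hankel matrices.** For a bounded matrix $\Gamma$ put $[x,y]=y^T\Gamma x$. The matrix is Hankel if and only if $[zx,y]=[x,zy]$ for all $x,y$. In that case $[gx,y]=[x,gy]$ for $g\in H^\infty$, and $\Gamma T_g$ is again Hankel.

By Beurling's theorem, $\ker\Gamma=\Theta H^2$, where $\Theta$ is inner or $\Theta=0$. The rank is finite exactly when $\Theta$ is a finite Blaschke product. An inner function factors as $\Theta=B\Psi$, with a Blaschke product $B$ and a singular factor
$$\Psi(z)=\exp\Big(-\int_{\mathbb T}\frac{t+z}{t-z}\,d\mu(t)\Big),$$
where $\mu\geq 0$ is a singular measure. A mass $a$ at $t=1$ gives $\Psi_a(z)=\exp(-a\frac{1+z}{1-z})$. Up to constants, the inner divisors of $\Psi_a$ are the functions $\Psi_{a'}$ with $0\le a'\le a$.

For a finite list $Z$ of points of $\mathbb D$, let $E_Z\subset\ell^2$ be the solution space of the linear recurrence whose characteristic roots are $Z$. Then $y^Tx=0$ for all $y\in E_Z$ if and only if $x$ vanishes on $Z$, counting multiplicities.

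**The theorems of Nehari and AAK.** For a bounded $\Gamma_f$ there is $\varphi\in L^\infty(\mathbb T)$ with $f_k=\hat\varphi(-k-1)$ and $\|\varphi\|_\infty=\|\Gamma_f\|$. Moreover,
$$\|\Gamma_fT_g\|=\min_{h\in H^\infty}\|\varphi g-h\|_\infty,\qquad g\in H^\infty.\tag{2.1}$$
If $\Gamma_f$ is compact, then for every $n$ there is a Blaschke product $\beta_n$ of degree at most $n$ with
$$\|\Gamma_fT_{\beta_n}\|\le\sigma_n.\tag{2.2}$$
Indeed, take for $\beta_nH^2$ the kernel of the AAK approximant of rank at most $n$.

**The mapping degree.** We identify monic polynomials of degree $n$ with points of $\mathbb C^n$. We use the existence, excision and homotopy properties of the Brouwer degree, and the following case of the product formula [3, Chapter 1]. Let $\Omega$ be bounded and open, let $H$ be continuous on $\overline\Omega$, and let $G$ be holomorphic with finite fibres. If $p\notin G(H(\partial\Omega))$, then
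$$\deg(G\circ H,\Omega,p)=\sum_{G(q)=p}\operatorname{ind}(G,q)\,\deg(H,\Omega,q),\tag{2.3}$$
and the local indices $\operatorname{ind}(G,q)$ are positive integers.

## 3 Prescribing nodes and singular values

A *null sequence* will mean a sequence $\sigma_0\ge\sigma_1\ge\dots>0$ that tends to zero. We call a pair $(\Theta,\sigma)$ *realizable* if some compact Hankel matrix has kernel $\Theta H^2$ and singular values $\sigma$.

**Theorem 3.1.** *Let $(z_j)_{j\ge1}$ be a sequence in $\mathbb D$ with $\sup|z_j|=1$, repetitions allowed, and let $\sigma$ be a null sequence. Then there is a compact Hankel matrix $\Gamma_f$ with singular values $\sigma$ whose kernel consists exactly of the functions in $H^2$ that vanish on $(z_j)$, counting multiplicities.*

*If the nodes are pairwise different, $f$ can be chosen in the form*
$$f_k=\sum_{j=1}^\infty a_jz_j^k,\qquad a_j\ne0\ \text{ for all } j,\qquad\sum_{j=1}^\infty|a_j|<\infty.\tag{3.1}$$

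The kernels not covered by this theorem behave differently.

**Theorem 3.2.** *Let $\Gamma$ be a compact Hankel matrix with kernel $\Theta H^2$, where $\Theta$ is inner and has a nonconstant singular factor $\Psi$. Then*
$$\sum_{n\ge1}\frac{\log\sigma_n}{n^2}>-\infty.\tag{3.2}$$
*Moreover, there is $c>0$ such that for all large $n$*
$$\sigma_n\ge c\min_{|z|=1-n^{-3}}|\Psi(z)|.\tag{3.3}$$

Condition (3.2) is sharp for a point mass, while other singular factors can force arbitrarily slow decay.

**Theorem 3.3.** *Let $\tau$ be a null sequence.*

1. *If $\sum n^{-2}\log\tau_n>-\infty$, then for every $a>0$ there is a compact Hankel matrix with kernel $\Psi_aH^2$ and $\sigma_n\le\tau_n$ for all $n$.*
2. *There is a nonconstant singular inner function $\Psi$ such that no compact Hankel matrix with kernel $\Psi H^2$ satisfies $\sigma_n=O(\tau_n)$.*

The zeros of an infinite Blaschke product satisfy the hypothesis of Theorem 3.1. So do suitable sequences that violate the Blaschke condition, and these give $\Theta=0$. The three theorems therefore imply the following.

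**Corollary 3.4.**

1. *An inner function is realizable with every null sequence if and only if it is an infinite Blaschke product.*
2. *If a null sequence $\sigma$ violates (3.2), then $(\Theta,\sigma)$ is realizable if and only if $\Theta$ is zero or an infinite Blaschke product.*
3. *No null sequence is realizable with every inner function of infinite degree.*

**Remarks 3.5.**

1. The hypothesis $\sup|z_j|=1$ is necessary. If (3.1) holds with $|z_j|\le\rho<1$, then truncating $f$ gives $\sigma_n\le\sum_{k\ge n}|f_k|=O(\rho^n)$.
2. Theorem 3.3(1) provides an upper bound, not equality. We leave open whether $(\Psi_a,\sigma)$ is realizable for every null sequence that satisfies (3.2).

## 4 Proofs of the main theorems

For Theorem 3.1 we use coordinates in which the singular values are fixed and the nodes are eigenvalues of an explicit matrix. Nodes and singular values are then inserted in turn. Each insertion preserves a nonzero mapping degree and hardly moves the con-eigenvectors constructed before.

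### 4.1 A parametrization of finite exponential sums

For $s\in(0,\infty)^n$ let
$$C(s)=\Big(\frac{2\sqrt{s_js_k}}{s_j+s_k}\Big)_{j,k=1}^n,\qquad\text{so that}\qquad \eta^*C(s)\eta=2\int_0^\infty\Big|\sum_j\eta_j\sqrt{s_j}\,e^{-s_jt}\Big|^2dt.$$
This matrix is positive semidefinite with unit diagonal, and
$$C(s)\eta=0\iff\sum_{j:\,s_j=\alpha}\eta_j=0\quad\text{for every }\alpha>0.\tag{4.1}$$

For a real positive semidefinite matrix $C$ with unit diagonal and $w=(x_j+iy_j)_j\in\overline\Pi^{\,n}$, put
$$A(C,w)=X^{1/2}CX^{1/2}+iY,\qquad X=\operatorname{diag}(x_j),\quad Y=\operatorname{diag}(y_j).$$
This matrix is symmetric, its diagonal is $w$, and its real part is positive semidefinite. If $x_j=0$, then $iy_j$ is an eigenvalue.

We abbreviate $A(s,w)=A(C(s),w)$ and denote its monic characteristic polynomial by $F_s(w)$. We call $w$ *stable* if all zeros of $F_s(w)$ lie in $\Pi$. The *nodes* of a polynomial with zeros in $\Pi$ are the images of its zeros under $\zeta\mapsto(1-\zeta)/(1+\zeta)$.

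With $A=A(s,w)$ and $d=(\sqrt{2s_jx_j})_j$, define
$$M=(I-A)(I+A)^{-1},\qquad c=\sqrt2\,(I+A)^{-1}d,$$
$$f_k=c^TM^kc,\qquad v_j=v_j(s,w)=s_j^{-1/2}\big((M^kc)_j\big)_{k\ge0}.$$

**Lemma 4.1.** *For stable $w$, the vectors $v_1,\dots,v_n$ are orthonormal in $\ell^2$ and depend continuously on $w$. They span $E_Z$, where $Z$ is the list of nodes of $F_s(w)$. Moreover,*
$$\Gamma_f=\sum_{j=1}^ns_jv_jv_j^T,\qquad f=\sum_{j=1}^n\sqrt{s_j}\,c_jv_j.\tag{4.2}$$

**Proof.** Let $D=\operatorname{diag}(s_j)$. Comparing entries gives $AD+DA^*=dd^T$, and hence $D-MDM^*=cc^*$. The eigenvalues of $M$ are the nodes, which lie in $\mathbb D$. Thus $\sum_kM^kc\,(M^kc)^*=D$, which is the orthonormality. Entrywise convergence of unit vectors to a unit vector implies norm convergence, so the $v_j$ are continuous in $w$.

By the Cayley–Hamilton theorem the $v_j$ lie in $E_Z$, and this space has dimension $n$. Finally, $M^T=M$ gives $f_{k+l}=(M^kc)^TM^lc$. This is the first identity in (4.2), and the second is its first column. $\square$

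If the nodes are pairwise different, then $f$ has the form (1.1), and all weights are nonzero because the rank is $n$.

**Remark 4.2.** For finitely many nodes, existence is immediate in these coordinates. Let $p$ be monic with zeros $\zeta_1,\dots,\zeta_n\in\Pi$, and deform $C(s)$ linearly to $I$. Whenever $A(C,w)$ has characteristic polynomial $p$, all $x_j$ are positive. Taking the traces of $A$ and $A^2$ gives
$$\sum x_j=\operatorname{Re}\sum\zeta_j,\qquad \sum y_j^2\le\Big(\sum x_j\Big)^2+\sum|\zeta_j|^2.$$
So $F_s$ has the same degree at $p$ as $w\mapsto\prod(\zeta-w_j)$, namely $n!$. The difficulty for $n\to\infty$ is that con-eigenvectors can escape in the limit. We therefore localize the degree.

### 4.2 Inserting nodes and singular values

Let $p$ be monic of degree $n$ with zeros in $\Pi$, and let $U\subset\Pi^n$ be bounded and open. We call $(s,p,U)$ *admissible* if all points of $\overline U$ are stable, $p\notin F_s(\partial U)$, and
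$$\deg(F_s,U,p)\ne0.$$
The solution set $\mathcal Z=\{w\in U:F_s(w)=p\}$ is then compact and nonempty. By excision, $U$ may be replaced by any smaller open neighbourhood of $\mathcal Z$.

If $p$ has simple zeros, we take $U$ so small that, on $\overline U$, the zeros of $F_s(w)$ stay in disjoint discs around those of $p$. This labels the nodes, and the vector $a(s,w)\in\mathbb C^n$ of weights is continuous on $\overline U$.

**Lemma 4.3.** *Let $(s,p,U)$ be admissible and $m\ge1$. For $\nu\in\mathbb N$ let*
$$s^\nu=(s,\alpha_\nu,\dots,\alpha_\nu)\in(0,\infty)^{n+m},\qquad p^\nu(\zeta)=p(\zeta)\prod_{l=1}^m(\zeta-\zeta_l^\nu),$$
*where $\zeta_l^\nu\in\Pi$ and $\zeta_l^\nu\to\hat\zeta$ as $\nu\to\infty$. Assume one of the following.*

* *(a) The value $\alpha_\nu=\alpha$ is fixed, $\hat\zeta=iy_0$ is imaginary, and $\operatorname{Im}w_j\ne y_0$ whenever $w\in\overline U$ and $s_j=\alpha$.*
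* *(b) We have $m=1$, $\zeta_1^\nu=\hat\zeta\in\Pi$ and $\alpha_\nu\to0$.*

*Let $V$ be the intersection of $\Pi$ with a sufficiently small open disc around $\hat\zeta$. Then for large $\nu$ there are admissible triples $(s^\nu,p^\nu,U^\nu)$ with $U^\nu\subset U\times V^m$ such that, uniformly for $(w,w')\in\overline{U^\nu}$,*
$$\|v_j(s^\nu,(w,w'))-v_j(s,w)\|_2\to0,\qquad 1\le j\le n.\tag{4.3}$$
*If the mutual pseudo-hyperbolic distances of the nodes of $p^\nu$ have a positive lower bound independent of $\nu$, then we can also achieve, uniformly,*
$$\|a(s^\nu,(w,w'))-(a(s,w),0)\|_1\to0.\tag{4.4}$$

**Proof.** Choose $V$ so that $\overline V$ contains no zero of $p$ other than possibly $\hat\zeta$, and so that $\overline V\subset\Pi$ in case (b). For $0\le t\le1$ put
$$C_t^\nu=tC(s^\nu)+(1-t)\,(C(s)\oplus I_m).$$
Let $F_t^\nu(w,w')$ be the characteristic polynomial of $A(C_t^\nu,(w,w'))$.

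**1.** Consider solutions of $F^\nu_t(w,w')=p^\nu$ in $[0,1]\times\overline U\times\overline V^m$. We claim that every limit point $(t,w,w')$ of such solutions, as $\nu\to\infty$, satisfies
$$w\in\mathcal Z,\qquad w'=(\hat\zeta,\dots,\hat\zeta).\tag{4.5}$$
The corresponding limit matrix $\hat A$ has characteristic polynomial $p(\zeta)(\zeta-\hat\zeta)^m$.

In case (b) we have $C(s^\nu)\to C(s)\oplus1$, so $\hat A=A(s,w)\oplus w'$. The choice of $V$ forces $w'=\hat\zeta$, and then $F_s(w)=p$.

In case (a) the matrix $C_t=C_t^\nu$ does not depend on $\nu$, and $\hat A=X^{1/2}C_tX^{1/2}+iY$. Suppose that $\hat A\xi=iy_0\xi$. Taking the real part of $\xi^*\hat A\xi$ shows that $\eta=X^{1/2}\xi$ satisfies $C_t\eta=0$. Consequently $Y\xi=y_0\xi$, and $\xi$ is also an eigenvector of $\hat A^*$. So the eigenvalue $iy_0$ is semisimple, and its eigenspace has dimension $m$.

Let $\xi^\circ$ and $\eta^\circ$ consist of the first $n$ coordinates of $\xi$ and $\eta$. We have $C(s)\eta^\circ=0$. For $t<1$ this follows from $C_t\ge(1-t)(C(s)\oplus I_m)$. For $t=1$ it follows from (4.1), because $\xi_j=0$ for every $j\le n$ with $s_j=\alpha$, by assumption (a).

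Thus $A(s,w)\xi^\circ=iy_0\xi^\circ$. Since $w$ is stable, $\xi^\circ=0$, so the eigenspace is $0\oplus\mathbb C^m$. It follows that $\hat A=A(s,w)\oplus iy_0I_m$, which gives (4.5).

**2.** There is no solution with $\operatorname{Re}w_l'=0$, since $p^\nu$ has no imaginary zero. Together with (4.5), this excludes solutions on the boundary of $\Omega=U\times V^m$ for large $\nu$ and all $t$. Hence $F_1^\nu$ and $F_0^\nu$ have the same degree on $\Omega$ at $p^\nu$.

Now $F_0^\nu=G\circ(F_s\times\mathrm{id})$, where $G(q,w')=q(\zeta)\prod_l(\zeta-w_l')$ is holomorphic with finite fibres. By the choice of $V$, the points of $G^{-1}(p^\nu)$ with $w'\in\overline V^m$ are those for which $q=p$ and $w'$ is a permutation of $(\zeta_l^\nu)_l$. For large $\nu$ these $w'$ lie in $V^m$. By (2.3), the degree is a positive multiple of $\deg(F_s,U,p)$.

The set $\mathcal Z^\nu$ of solutions of $F_{s^\nu}=p^\nu$ in $\Omega$ is compact and consists of stable points. Every sufficiently small neighbourhood $U^\nu$ of it therefore gives an admissible triple. By continuity, it remains only to prove (4.3) and (4.4) on $\mathcal Z^\nu$.

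**3.** Take points $(w^\nu,w'^\nu)\in\mathcal Z^\nu$, and pass to a subsequence with $w^\nu\to w\in\mathcal Z$. The associated matrices tend to $A(s,w)\oplus\hat\zeta I_m$. In both cases $\alpha_\nu\operatorname{Re}w_l'^\nu\to0$, so $d^\nu\to(d,0)$ and $c^\nu\to(c,0)$.

For $j\le n$, the unit vectors $v_j(s^\nu,(w^\nu,w'^\nu))$ thus converge entrywise to the unit vector $v_j(s,w)$. Hence they converge in norm. Since also $v_j(s,w^\nu)\to v_j(s,w)$, we obtain (4.3).

By (4.2), the associated signals satisfy $f^\nu\to f$ in $\ell^2$. Let $z_j^\nu$ be the nodes of $p^\nu$, and assume they are separated as in the statement. The difference $f^\nu-f$ is an exponential sum with these nodes and with weights $a_j^\nu-a_j$, where $a_j=0$ for $j>n$. Pair it with the Blaschke product $B_j^\nu$ that vanishes at all these nodes except $z_j^\nu$. This gives
$$|a_j^\nu-a_j|\,|B_j^\nu(z_j^\nu)|\le\|f^\nu-f\|_2.$$
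The numbers $|B_j^\nu(z_j^\nu)|$ are bounded below, and $a(s,w^\nu)\to a(s,w)$. So (4.4) follows. $\square$

### 4.3 Proof of Theorem 3.1

**1. Normalization.** Let $z_*\in\mathbb T$ be a limit point of the nodes. The uncountably many hyperbolic geodesics ending at $z_*$ are pairwise disjoint, so one of them contains no node. The substitution $f_k\mapsto e^{ik\theta}f_k$ rotates the nodes and preserves the singular values. We may therefore assume that the other end of this geodesic is $-1$.

Then the points $\zeta_j=(1-z_j)/(1+z_j)\in\Pi$ accumulate at an imaginary point $iy_0$, and $\operatorname{Im}\zeta_j\ne y_0$ for all $j$.

**2. The recursion.** We construct admissible triples $(s^{(r)},p_r,U_r)$ of increasing lengths $N_r$. Start with $s^{(1)}=(\sigma_0)$ and $p_1=\zeta-\zeta_1$. Take for $U_1$ a small disc around $\zeta_1$ whose closure avoids the line $\operatorname{Im}\zeta=y_0$. Then alternate the following two steps.

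* **(A)** Take the largest value in $\sigma$ of which unused copies remain. Insert all these copies by Lemma 4.3(a), together with equally many unused points $\zeta_j$ close to $iy_0$. Choose these points at mutual pseudo-hyperbolic distances at least $1/2$.
* **(B)** Take the first unused point $\zeta_j$. Insert it by Lemma 4.3(b), together with one copy of a sufficiently small value in $\sigma$ of which no copy has been used. Choose $\overline V$ disjoint from the line $\operatorname{Im}\zeta=y_0$.

A value that has been used but not exhausted entered either at the start or in a step (B). Its coordinate $w_j$ stays off the line $\operatorname{Im}\zeta=y_0$ at all later stages, so hypothesis (a) always holds.

Every node and every term of $\sigma$ is eventually used. The lists $s^{(r)}$ are thus initial segments of a rearrangement $(s_j)$ of $\sigma$. We renumber the nodes in the order of insertion.

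In passing from $r$ to $r+1$, we make the errors in (4.3) smaller than a number $\varepsilon_r\le2^{-r}/N_r$. Let $P_r$ be the orthogonal projection onto $E_{(z_1,\dots,z_{N_r})}$. By Lemma 4.1 we can shrink $U_r$ so that, on $\overline U_r$, the projection onto the span of the vectors $v_j(s^{(r)},w)$ is within $2^{-r}$ of $P_r$.

**3. The limit.** The sets $\overline U_r$ are compact and nonempty, and each projects into the preceding one. Hence there is a sequence $(w_1,w_2,\dots)$ whose initial segment of length $N_r$ lies in $\overline U_r$ for every $r$. Let $v_j^{(r)}$ and $f^{(r)}$ be the vectors and the signal that belong to this segment.

For each $j$, the vectors $v_j^{(r)}$ converge to some $v_j$ as $r\to\infty$. The limits are orthonormal, and
$$\sum_{j\le N_r}\|v_j-v_j^{(r)}\|_2\le2^{1-r}.\tag{4.6}$$
By (4.2), (4.6) and $s_j\to0$, the matrices $\Gamma_{f^{(r)}}$ converge in norm to
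$$\Gamma=\sum_{j=1}^\infty s_jv_jv_j^T.$$
So $\Gamma=\Gamma_f$ is a compact Hankel matrix with singular values $\sigma$.

Let $Q_r$ be the projection onto the span of $v_1,\dots,v_{N_r}$. By (4.6) and the choice of $U_r$, we have $\|Q_r-P_r\|\to0$. Both sequences of projections increase, so their strong limits agree. Therefore $\Gamma x=0$ if and only if $y^Tx=0$ for all $y$ in the ranges of the $P_r$. This means that $x$ vanishes on $(z_j)$, counting multiplicities.

**4. The weights.** Suppose that the nodes are pairwise different. Then the separation hypothesis of Lemma 4.3 holds at each step, and we also make the error in (4.4) smaller than $\varepsilon_r$. We require in addition that
$$\varepsilon_r\le2^{-r-1}\min\{|a_j(s^{(q)},w)|:\ q\le r,\ j\le N_q,\ w\in\overline U_q\}.$$
Finally, we shrink $U_r$ so that the nodes on $\overline U_r$ are within $2^{-r}$ of $z_1,\dots,z_{N_r}$.

The weight vectors of $f^{(r)}$, extended by zeros, then converge in $\ell^1$ to a sequence $(a_j)$. After its insertion, each weight changes in total by at most half its modulus, so $a_j\ne0$. Passing to the limit in $f_k^{(r)}$ gives (3.1). $\square$

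### 4.4 Proof of Theorem 3.2

Write $\Theta=B\Psi$. Since $B\notin\Theta H^2$, we have $\Gamma B\ne0$.

**1. Reduction to a point mass.** Let $a=\mu(\mathbb T)>0$, and define an analytic map $\omega:\mathbb D\to\mathbb D$ by
$$a\,\frac{1+\omega(z)}{1-\omega(z)}=\int_{\mathbb T}\frac{t+z}{t-z}\,d\mu(t).$$
Then $\Psi=\Psi_a\circ\omega$ and $\omega(0)=0$. By Littlewood's subordination theorem, $x\mapsto x\circ\omega$ is a contraction on $H^2$. Choose $k$ with $[B,z^k]\ne0$, and put
$$[x,y]'=[B\cdot(x\circ\omega),\,z^k\cdot(y\circ\omega)].$$
This form defines a nonzero Hankel matrix $\Gamma'$ with $\sigma_n(\Gamma')\le\sigma_n(\Gamma)$ and $\Gamma'\Psi_a=0$. Its kernel is therefore $\Psi_{a'}H^2$ for some $a'>0$. To prove (3.2), we may thus assume that $\ker\Gamma=\Psi_aH^2$ and $\|\Gamma\|\le1$.

**2. A pointwise inequality.** With $\varphi$ as in (2.1), the function $\phi=\varphi\Psi_a$ belongs to the unit ball of $H^\infty$. It is not divisible by $\Psi_\varepsilon$ for any $0<\varepsilon\le a$, since otherwise $\Psi_{a-\varepsilon}\in\ker\Gamma$.

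By (2.1) and (2.2), there is $h\in H^\infty$ with $\|\phi\beta_n-\Psi_ah\|_\infty\le\sigma_n$ and $\|h\|_\infty\le2$. In the variable $\zeta=a(1+z)/(1-z)$ this yields
$$|\phi(\zeta)\beta_n(\zeta)|\le\sigma_n+2e^{-\operatorname{Re}\zeta},\qquad\zeta\in\Pi.\tag{4.7}$$

Let $g(\zeta,\lambda)=\log|(\zeta+\bar\lambda)/(\zeta-\lambda)|$ be the Green function of $\Pi$. It satisfies
$$\int_{\mathbb R}g(x+iy,\lambda)\,dy=2\pi\min(x,\operatorname{Re}\lambda).\tag{4.8}$$
Put $K(\zeta,\lambda)=g(\zeta,\lambda)/(2\operatorname{Re}\lambda)$ for $\lambda\in\Pi$, and $K(\zeta,\lambda)=\operatorname{Re}\zeta/|\zeta-\lambda|^2$ for imaginary $\lambda$. In both cases,
$$K(\zeta,\lambda)\le\frac{\operatorname{Re}\zeta}{|\zeta-\lambda|^2},\qquad\int_{\mathbb R}K(x+iy,\lambda)\,dy\le\pi.\tag{4.9}$$
The canonical factorization of $\phi$ in $\Pi$ contains no factor $e^{-\varepsilon\zeta}$. It therefore gives a positive measure $\rho$ on $\overline\Pi$ with
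$$u(\zeta):=-\log|\phi(\zeta)|=\int K(\zeta,\lambda)\,d\rho(\lambda),\qquad\int\frac{d\rho(\lambda)}{1+|\lambda|^2}<\infty.\tag{4.10}$$

**3. Proof of (3.2).** Put $x_n=\min(\log(1/\sigma_n),n)$ and $R=16n$. Note that $x_n\to\infty$. On the line $\operatorname{Re}\zeta=x_n$, (4.7) gives $|\phi\beta_n|\le3e^{-x_n}$. Since $\beta_n$ has at most $n$ zeros, (4.8) shows that for large $n$
$$\int_R^{2R}u(x_n+iy)\,dy\ge R(x_n-\log3)-2\pi nx_n\ge\tfrac12Rx_n.$$

Let $\mathcal A_R=\{R/2\le|\lambda|\le4R\}$. For $\zeta$ on the segment of integration and $\lambda\notin\mathcal A_R$, we have $|\zeta-\lambda|\ge\frac14\max(R,|\lambda|)$. Hence (4.9) gives
$$\int_R^{2R}u(x_n+iy)\,dy\le\pi\rho(\mathcal A_R)+16Rx_n\int\frac{d\rho(\lambda)}{\max(R,|\lambda|)^2}.$$
The last integral tends to zero as $R\to\infty$, by dominated convergence. Comparing the two estimates, we obtain for large $n$
$$\frac{x_n}{n}\le64\pi\,\frac{\rho(\mathcal A_R)}{R^2}.$$

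By (4.10), the right side is summable over $n=2^k$. Thus $\sum_k\min\big(2^{-k}\log(1/\sigma_{2^k}),1\big)<\infty$, and therefore $\sum_k2^{-k}\log(1/\sigma_{2^k})<\infty$. Since $\sigma$ is monotone, (3.2) follows.

**4. Proof of (3.3).** We return to the original matrix $\Gamma$ and put $L=\Gamma T_B$. Then $L1\neq0$, $LT_\Psi=0$ and $\|LT_{\beta_n}\|\le\sigma_n$. Let $\eta=\|L1\|^2/(8\|L\|^2)$.

Factor $\beta_n=\beta'\beta''$, where $\beta''$ contains the zeros of modulus greater than $1-\eta/n$, and $\beta''(0)>0$. Then $\beta''(0)\ge1-\eta$, so $\|1-\beta''\|_2^2=2(1-\beta''(0))\le2\eta$. Consequently,
$$\|L\beta''\|\ge\tfrac12\|L1\|.\tag{4.11}$$

Put $r=1-n^{-3}$ and $\delta=\min_{|z|=r}|\Psi(z)|$. For $r\le|z|\le1$, summing over the zeros $\lambda$ of $\beta'$ gives
$$1-|\beta'(z)|^2\le\sum_\lambda\frac{4(1-|z|)}{1-|\lambda|}\le\frac4{\eta n}.$$
So for large $n$ we have $|\beta'|\ge1/2$ on this annulus.

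Let $q$ be the sum of the principal parts of $1/(\Psi\beta')$ at the zeros of $\beta'$. On $|z|=r$, the function $q$ is the negative part of the Laurent series of $1/(\Psi\beta')$. Its quadratic mean there is thus at most $2/\delta$, and the same bound holds on $\mathbb T$.

The functions $h_1=\beta'q$ and $h_2=(1-\Psi h_1)/\beta'$ are bounded and analytic in $\mathbb D$, and $\|h_2\|_2\le3/\delta$. From $\beta''=\Psi h_1\beta''+\beta_nh_2$ we get $\|L\beta''\|\le3\sigma_n/\delta$. Together with (4.11), this proves (3.3) with $c=\|L1\|/6$. $\square$

## 5 Examples

The following two examples prove the two parts of Theorem 3.3.

**Example 1 (a point mass).** Expansion in Laguerre functions identifies $\ell^2$ with $L^2(0,\infty)$. Under this identification, $T_{\Psi_a}$ becomes the right shift by $a$. Bounded integral operators
$$(H_hx)(t)=\int_0^\infty h(t+t')x(t')\,dt'$$
become Hankel matrices [13, Chapter 1]. If $h\in L^1$ is supported in $[0,a]$ and $a$ belongs to its support, then $H_h$ is compact with kernel $\Psi_aH^2$.

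We use the following classical construction [9, Chapter IV.D]. Let $W\ge1$ be nondecreasing with $\int_1^\infty\xi^{-2}\log W(\xi)\,d\xi<\infty$. Then there are nonzero entire functions of arbitrarily small exponential type that are $O(1/W(|\xi|))$ on the real line.

Suppose that $\sum n^{-2}\log\tau_n>-\infty$. Take $W(\xi)=\max(1,k^2/\tau_{2k})$, where $k=\lceil a\xi/\pi\rceil$. By the Paley–Wiener theorem and a translation, we obtain a continuous function $h$ supported in $[0,a]$, with $a$ in its support, such that
$$h(t)=\sum_{k\in\mathbb Z}c_ke^{i\pi kt/a}\quad(0\le t\le2a),\qquad|c_k|\le C\,\frac{\tau_{2|k|}}{k^2}\quad(k\ne0).$$
The operator $H_h$ acts on $L^2(0,a)$, where each exponential contributes an operator of rank one and norm $a|c_k|$. Therefore
$$\sigma_{2m+2}\le\sigma_{2m+1}\le a\sum_{|k|>m}|c_k|\le C'\tau_{2m+2},\qquad m\ge0.$$
Multiplying $h$ by a small constant proves Theorem 3.3(1).

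Reflection of the interval turns these operators into Volterra convolutions
$$x\mapsto\int_0^th(t-t')x(t')\,dt'\quad\text{on }L^2(0,a).$$
Hence the singular values of every nonzero Volterra convolution with $h\in L^1(0,a)$ satisfy (3.2). They can be $O(\exp(-n/\log^{2}n))$, but they are never $O(\exp(-n/\log n))$.

**Example 2 (a widely spread singular measure).** Such measures are known to exclude smooth functions from model spaces [4]. Let $\tau$ be any null sequence, and put $l(n)=\lceil3\log_2n\rceil$. Choose an infinite set $J\subset\mathbb N$ so sparse that $\kappa(l)=\#(J\cap[1,l])$ satisfies
$$2^{\kappa(l(n))}=o\big(\log(1/\tau_n)\big).$$
Let $\mu$ be the distribution of $\exp(2\pi i\sum_l\xi_l2^{-l})$, where $\xi_l=0$ for $l\in J$ and the other $\xi_l$ are independent fair binary digits.

For each $l$, the measure $\mu$ is carried by a set of normalized length $2^{-\kappa(l)}$, so it is singular. Each dyadic arc of generation $l$ has mass at most $2^{\kappa(l)-l}$. For $|z|=1-n^{-3}$, the Poisson kernel varies by a bounded factor on each arc of generation $l(n)$. The singular inner function $\Psi$ of $\mu$ therefore satisfies
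$$\min_{|z|=1-n^{-3}}|\Psi(z)|\ge\exp\big(-C\,2^{\kappa(l(n))}\big)\ge\sqrt{\tau_n}$$
for large $n$. By (3.3), every compact Hankel matrix with kernel $\Psi H^2$ has $\sigma_n\ge c\sqrt{\tau_n}$ for large $n$. This proves Theorem 3.3(2).
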